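# A THRESHOLD SAFETY FACTOR FOR ESTIMATED LIPSCHITZ CONSTANTS IN SEMI-INFINITE SATISFICING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semi-infinite inequality on an interval is often accepted when it holds on a grid with a margin computed from an estimated Lipschitz constant. We ask whether the grid can be chosen so that this test is a proof. We show that it can whenever the constraints, as functions of the index, lie in a fixed $n$-dimensional space of continuous functions. The grid depends on the space and need not be uniform, but its size is bounded in terms of $n$ and of the safety factor by which the estimate is multiplied. For each fixed safety factor larger than two, the worst case size is $\exp(\Theta(n))$. For each fixed positive safety factor smaller than two, including the uninflated estimate, it is $\exp(\exp(\Theta(n)))$.

## KEY WORDS

Semi-infinite inequalities, satisficing problems, stopping tests, estimated Lipschitz constants, discretization.

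## 1. INTRODUCTION

Design specifications in envelope form lead to the *satisficing* problem of finding a parameter $x$ such that

$$\psi(x)\triangleq\max_{j\in \mathbf J}\ \max_{y\in \mathbf Y}\phi^j(x,y)\le 0, \tag{1.1}$$

where $\mathbf J$ is finite and $\mathbf Y=[0,1]$. An algorithm can only compute $\psi_{\mathbf C}(x)$, the corresponding maximum over a finite set $\mathbf C\subset\mathbf Y$. Polak and He [Pol.1] use a uniform grid of $c$ points and stop when $\psi_{\mathbf C}(x)+L/(2(c-1))\le0$. This proves (1.1) if $L$ is a Lipschitz constant with respect to $y$. In their computations, however, $L$ is obtained from the largest divided differences on the grid, averaged over the iterates (see (3.1) in [Pol.1]).

Let us take the estimate at the current point and multiply it by a *safety factor* $2\kappa>0$. The grid spacing then cancels. For a *grid* $\mathbf C=\{0=c_0<c_1<\dots<c_s=1\}$, let $D_{\mathbf C}(f)\triangleq\max_k|f(c_k)-f(c_{k-1})|$. The test becomes

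$$\psi_{\mathbf C}(x)+\kappa\max_{j\in\mathbf J}D_{\mathbf C}(\phi^j(x,\cdot))\le0, \tag{1.2}$$

with $\kappa=1/2$ for the uninflated estimate. In this form it makes sense on any grid and for any continuous functions. *Can the grid be chosen so that (1.2) implies (1.1), and how many points does this take?*

Some restriction is needed, since a peak can be hidden between any two points. We assume only that all the functions $\phi^j(x,\cdot)$ belong to one finite-dimensional space $V\subset C(\mathbf Y)$. This holds when the constraints are continuous in $y$ and affine or polynomial in $x$, and it holds in three of the four test problems of [Pol.1]. We say that $\mathbf C$ is *$\kappa$-valid* for $V$ if

$$\max_{\mathbf Y}f\le\max_{\mathbf C}f+\kappa D_{\mathbf C}(f)\quad\text{for all } f\in V. \tag{1.3}$$

On such a grid, (1.2) implies (1.1). It is not evident that a valid grid exists, because refinement can reduce the margin as well as the error. Let $S(n,\kappa)$ be the least number such that every $V$ of dimension at most $n$ has a $\kappa$-valid grid with at most $S(n,\kappa)$ points. We prove that, for $\kappa>1$ and $n\ge2$,

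$$\tfrac12\exp\Big(\frac{n}{2(1+2\kappa)^2}\Big)\le S(n,\kappa)\le\Big(\frac{9\kappa}{\kappa-1}\Big)^{4n}, \tag{1.4a}$$

whereas, for $0<\kappa<1$ and $n\ge n_0(\kappa)$,

$$\exp\big(e^{n/800}\big)\le S(n,\kappa)\le\Big(\frac{500\,n}{\kappa}\Big)^{4n3^n}. \tag{1.4b}$$

The upper bound in (1.4b) holds for all $n\ge1$ and also for $\kappa=1$. The upper bounds cover nowhere differentiable functions, while the lower bound in (1.4b) is already realized by finite sums of sinusoids.

When a true Lipschitz constant is known, the cost of certifying a maximum is well understood [Bac.1, Zha.1]. Inflated estimates are standard in global optimization [Str.1], although no safety factor makes them reliable for all Lipschitz functions [Han.1]. Guarantees based on the data are available for certain cones of smooth functions [Cho.1]. The closest results for arbitrary $n$-dimensional spaces concern discretization of the uniform norm: $9^n$ points give $\|f\|_\infty\le2\max_{\mathbf C}|f|$, and exponentially many can be necessary (see [Kas.1] and the survey [Dai.1]). There the error is compared with the size of $f$, and adding points does no harm. These results do not yield (1.3), and (1.4b) shows that (1.3) can be exponentially more expensive. We know of no earlier bounds for $S(n,\kappa)$.

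Several of our tools are borrowed. The weights in Lemma 2.1 are sensitivities in the sense of [Lan.1]. The volume count in Lemma 2.3 is in the spirit of the cap covering method [Bar.1]. The proof of Theorem 3.1 is the usual covering argument for norming sets. The sharing of one coordinate among widely separated scales, in Theorem 3.2, comes from Assouad's embedding [Ass.1].

## 2. THE CONSTRUCTION OF VALID GRIDS

The inequality (1.3) is unchanged when a constant is added to $f$. Hence we work in $X\triangleq(V+\mathbb R)/\mathbb R$. The case $X=\{0\}$ is trivial and our upper bounds increase with $n$, so we may assume that $\dim X=n\ge1$.

We use the following facts.

- For $0<\varepsilon\le1$, every subset of the unit ball of an $n$-dimensional normed space contains an $\varepsilon$-net of itself with at most $(3/\varepsilon)^n$ points.
- *John's theorem* [Bal.1]: every convex body $G\subset\mathbb R^n$ satisfies $z+E\subset G\subset z+nE$ for some point $z$ and some ellipsoid $E$ centered at $0$. If $G=-G$, one can take $z=0$ and replace $n$ by $\sqrt n$.
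- *The Knaster–Kuratowski–Mazurkiewicz lemma* [Kna.1]: if $A_1,\dots,A_M$ are closed subsets of the unit simplex in $\mathbb R^M$, and each point $\lambda$ of the simplex lies in some $A_k$ with $\lambda_k>0$, then the $A_k$ have a common point.

A *partition* is a list $I_1,\dots,I_M$ of consecutive closed intervals, possibly degenerate, with union $\mathbf Y$. Given a partition, we define

$$\omega_k(f)\triangleq\max_{I_k}f-\min_{I_k}f,\qquad N(f)\triangleq\max_k\omega_k(f). \tag{2.1}$$

Each $\omega_k$ is a seminorm on $X$, and $N$ is a norm. We first find a partition on which every function nearly attains its largest oscillation many times.

**Lemma 2.1:** Let $0<\varepsilon\le1/3$ and $\rho\triangleq\frac14(\varepsilon/3)^{2n}$. For every $M$ there is a partition such that, for every $f\in X$,

$$\omega_k(f)\ge(1-2\varepsilon)N(f)\quad\text{for at least }\rho M\text{ indices }k. \tag{2.2}$$

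**Proof:** Define $p>1$ by $(1-\varepsilon)^p=\frac12(\varepsilon/3)^n$. For any partition, let

$$\|f\|\triangleq\Big(\sum_k\omega_k(f)^p\Big)^{1/p},\qquad w_k\triangleq\max_{\|f\|=1}\omega_k(f)^p .$$

Let $\mathcal N$ be an $\varepsilon$-net of the unit sphere of $\|\cdot\|$, with at most $(3/\varepsilon)^n$ points. Since $\omega_k$ is a seminorm, $w_k^{1/p}\le\max_{g\in\mathcal N}\omega_k(g)+\varepsilon w_k^{1/p}$. Hence

$$\sum_kw_k\le(1-\varepsilon)^{-p}\sum_{g\in\mathcal N}\sum_k\omega_k(g)^p\le(1-\varepsilon)^{-p}(3/\varepsilon)^n=\frac1{2\rho}. \tag{2.3}$$

Identify a partition with its vector of lengths, which is a point of the unit simplex. The $w_k$ are continuous on the simplex, they are not all zero at any point, and $w_k=0$ when $I_k$ is degenerate. Thus the sets $A_k\triangleq\{w_k=\max_lw_l\}$ have a common point. For this partition the $w_k$ are equal, so (2.3) gives $w_k\le1/(2\rho M)$ for all $k$.

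Now let $N(f)=1$, and let $\nu$ be the number of indices with $\omega_k(f)\ge(1-\varepsilon)^2$. Since $(1-\varepsilon)^{2p}=\rho$,

$$1\le\frac{\|f\|^p}{2\rho M}\le\frac{\nu+\rho M}{2\rho M}.$$

Therefore $\nu\ge\rho M$, which implies (2.2). ■

Next we reserve some open intervals, called *gaps*, in which no grid point will be placed. They keep the margin large however much the grid is refined elsewhere.

**Lemma 2.2:** Consider a partition satisfying (2.2), with $M\ge8(3/\varepsilon)^{3n}$, and any set of at most $\rho M/2$ forbidden indices. Then there are $m\le(3/\varepsilon)^n$ distinct indices $k_1,\dots,k_m$, none forbidden, and gaps $(a_i,b_i)\subset I_{k_i}$, with the following property. Every grid $\mathbf C$ which contains all the $a_i,b_i$ and meets no gap satisfies

$$D_{\mathbf C}(f)\ge(1-3\varepsilon)N(f)\quad\text{for all }f\in X. \tag{2.4}$$

**Proof:** Let $g_1,\dots,g_m$ be an $\varepsilon$-net of the unit sphere of $N$, with $m\le(3/\varepsilon)^n\le\rho M/2$. By (2.2), we can successively choose distinct indices $k_i$, none forbidden, with $\omega_{k_i}(g_i)\ge1-2\varepsilon$. Choose $a_i<b_i$ in $I_{k_i}$ with $|g_i(b_i)-g_i(a_i)|\ge1-2\varepsilon$. If $N(f)=1$, then $N(f-g_i)\le\varepsilon$ for some $i$, and hence $|f(b_i)-f(a_i)|\ge1-3\varepsilon$. Since $a_i$ and $b_i$ are neighbors in $\mathbf C$, (2.4) follows. ■

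**Theorem 2.1:** If $\kappa>1$, then $S(n,\kappa)\le(9\kappa/(\kappa-1))^{4n}$.

**Proof:** Apply Lemmas 2.1 and 2.2 with $\varepsilon=(\kappa-1)/(3\kappa)$, $M=\lceil8(3/\varepsilon)^{3n}\rceil$, and no forbidden indices. Let $\mathbf C$ consist of the endpoints of the intervals $I_k$ and of the gaps. Every $I_k$ contains a grid point, so

$$\max_{\mathbf Y}f-\max_{\mathbf C}f\le N(f)\le D_{\mathbf C}(f)/(1-3\varepsilon)=\kappa D_{\mathbf C}(f).$$

Since $3/\varepsilon>9$, the number of points is at most $M+1+2m\le(3/\varepsilon)^{4n}$. ■

For $\kappa\le1$ we place the gaps so that any maximum attained in a gap is nearly attained elsewhere. Given a partition, choose by John's theorem a Euclidean norm $|\cdot|$ on $X$, with unit ball $B$, such that

$$N(f)\le|f|\le\sqrt n\,N(f). \tag{2.5}$$

If $y$ and $y'$ lie in the union of $t$ consecutive intervals of the partition, then

$$|f(y)-f(y')|\le t|f|. \tag{2.6}$$

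For $y\in\mathbf Y$, let $d_y(f)\triangleq\max_{\mathbf Y}f-f(y)$. This is a nonnegative convex function on $X$.

Fix $\eta\in(0,1]$. We call an index $k$ *critical* if there are $f_k\in B$ and $y_k\in I_k$ such that $d_{y_k}(f_k)=0$, and at most $12^n$ indices $l$ have the property that $d_y(f_k)<\eta$ for some $y\in I_l$. For each critical $k$ we fix such a pair, and call these indices $l$ the *rivals* of $k$.

**Lemma 2.3:** Let $W\ge2$ be an integer and $M=W^{3^n}$. For any partition into $M$ intervals, the number of critical indices is at most

$$(n+1)\big(336\,n^{3/2}/\eta^2\big)^n\,M/W. \tag{2.7}$$

**Proof:** For critical $k$, the set

$$G_k\triangleq\{g\in B\mid d_{y_k}(f_k+g)\le\eta\}$$

is a convex body with $0$ in its interior. By John's theorem there is a centered ellipsoid $E_k$ such that $G_k$ contains a translate of $E_k$, and $G_k\subset2nE_k$. Let $\sigma_1\ge\dots\ge\sigma_n$ be its semi-axes, and put $\sigma_{n+1}=0$. The *type* of $k$ is the least $r\in\{0,\dots,n\}$ such that $\sigma_{r+1}\le W^{-2\cdot3^r}$.

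Fix $r$ and put $t=W^{3^r}$. For an index of type $r$,

$$\sigma_{r+1}\le t^{-2},\qquad\prod_{i=1}^r\sigma_i\ge\prod_{i=1}^rW^{-2\cdot3^{i-1}}=W/t. \tag{2.8}$$

Divide $\{1,\dots,M\}$ into $M/t$ blocks of $t$ consecutive indices. Let $\mathbf K$ be the set of critical indices of type $r$ in one block, and assume that it is not empty. For $k\in\mathbf K$, define

$$Q_k\triangleq f_k+\tfrac14G_k+\tfrac{\eta}{4t}B.$$

(a) *No point lies in more than $12^n$ of the sets $Q_k$.* Let $f\in Q_k$, and write $f=\frac34f_k+\frac14(f_k+g)+b$ with $g\in G_k$ and $|b|\le\eta/(4t)$. If $l\in\mathbf K$ is not a rival of $k$, then, by (2.6),

$$f(y_k)-f(y_l)\ge\tfrac34\eta-\tfrac14\eta-\tfrac14\eta>0. \tag{2.9}$$

Among the indices $k$ with $f\in Q_k$, choose one which minimizes $f(y_k)$. By (2.9), all these indices are its rivals.

(b) *The union of the $Q_l$ has volume at most $(14n/\eta)^nt^{r-n}$.* Fix $k\in\mathbf K$, and let $f'=f_l+g/4$ with $l\in\mathbf K$ and $g\in G_l$. Then $|f'|\le5/4$ and, by convexity, $d_{y_l}(f')\le\eta/4$. Hence (2.6) gives $d_{y_k}(f')\le2t$. Since $|f'-f_k|\le9/4$ and $d_{y_k}(f_k)=0$, convexity shows that $\frac{\eta}{3t}(f'-f_k)\in G_k$. Therefore

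$$f'-f_k\in(6nt/\eta)E_k.$$

Use coordinates along the axes of $E_k$. The first $r$ coordinates of any point of $Q_l-f_k$ are at most $3$ in absolute value. By (2.8), the others are at most $6n/(\eta t)+\eta/(4t)\le7n/(\eta t)$. This proves the claim.

(c) *Each $Q_l$ has volume at least $(\eta/(2\sqrt n))^nt^{r-n}W/t$.* The set $Q_l$ contains a translate of $\frac14E_l+\frac\eta{4t}B$. In coordinates along the axes of $E_l$, this sum contains the box with half-widths $\sigma_i/(4\sqrt n)$ for $i\le r$ and $\eta/(4t\sqrt n)$ for $i>r$. Now use (2.8).

Combining (a), (b) and (c), we see that $\mathbf K$ has at most $12^n(28n^{3/2}/\eta^2)^n\,t/W$ elements. Summation over the $M/t$ blocks and the $n+1$ types gives (2.7). ■

**Theorem 2.2:** If $0<\kappa\le1$, then $S(n,\kappa)\le(500n/\kappa)^{4n3^n}$.

**Proof:** Let $\varepsilon=1/4$, so that $\rho=\frac14\,144^{-n}$. Let $\eta=\kappa/(8\sqrt n)$, let $W\ge(400n/\kappa)^{3n}$ be an integer, and let $M=W^{3^n}$. Take the partition given by Lemma 2.1. Since $8(n+1)\le16^n$ and $16\cdot144\cdot336\cdot64<400^3$, the number (2.7) is at most $\rho M/2$. Also $M\ge8\cdot12^{3n}$. Hence we may apply Lemma 2.2 with the critical indices forbidden. We obtain $m\le12^n$ gaps, in intervals $I_{k_i}$ whose indices are not critical.

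Consider any $l\notin\{k_1,\dots,k_m\}$, and let $e_l$ be an endpoint of $I_l$. The functionals $f\mapsto f(y)-f(e_l)$, $y\in I_l$, lie in the dual unit ball of $|\cdot|$. Hence there is a set $\mathbf C_l\subset I_l$, with at most $(3/\eta)^n$ points, such that

$$\max_{I_l}f\le\max_{\mathbf C_l}f+\eta|f|\quad\text{for all }f. \tag{2.10}$$

Let $\mathbf C$ consist of these sets and of the endpoints of all the intervals and gaps. Then $\mathbf C$ meets no gap. By (2.4) and (2.5),

$$|f|\le4\sqrt n\,D_{\mathbf C}(f). \tag{2.11}$$

Let $|f|=1$, and let $I_k$ contain a maximizer of $f$. There are two cases.

(a) If $k$ is not one of the $k_i$, then (2.10) gives $\max_{\mathbf Y}f-\max_{\mathbf C}f\le\eta$.

(b) Otherwise $k$ is not critical. Hence more than $12^n\ge m$ intervals contain a point $y$ with $d_y(f)<\eta$. One of them has an index outside $\{k_1,\dots,k_m\}$, and (2.10) gives $\max_{\mathbf Y}f-\max_{\mathbf C}f\le2\eta$.

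By (2.11), $2\eta\le8\eta\sqrt n\,D_{\mathbf C}(f)=\kappa D_{\mathbf C}(f)$. Thus $\mathbf C$ is $\kappa$-valid. It has at most $2M(3/\eta)^n$ points, and the least admissible $W$ gives the stated bound. ■

A stopping test must also accept good points. This can be arranged at the same time.

**Corollary 2.1:** Suppose that all the functions $\phi^j(x,\cdot)$ belong to a finite-dimensional space $V\subset C(\mathbf Y)$, and let $\kappa>0$. Then there are grids $\mathbf C_i$, depending only on $V$ and $\kappa$, such that the test (1.2) on $\mathbf C_i$

(i) never accepts an $x$ with $\psi(x)>0$, and

(ii) accepts any given $x$ with $\psi(x)<0$ for all sufficiently large $i$.

**Proof:** Use the grids in the proof of Theorem 2.2, for $\min\{\kappa,1\}$, with $W\to\infty$. They are $\kappa$-valid, which proves (i). Each contains the endpoints of its partition, so $D_{\mathbf C}(f)\le N(f)$. By (2.2), $N(f)\le2\omega_k(f)$ for at least $\rho M$ intervals, and one of these has length at most $1/(\rho M)$. By uniform continuity, $D_{\mathbf C_i}(f)\to0$ for every $f\in V$. Since $\psi_{\mathbf C_i}\le\psi$, (ii) follows. ■

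## 3. WORST CASE EXAMPLES

**Theorem 3.1:** For $n\ge2$ and $\kappa>0$, $S(n,\kappa)\ge\frac12\exp\big(n/(2(1+2\kappa)^2)\big)$.

**Proof:** Let $\Gamma$ map $\mathbf Y$ continuously onto the Euclidean unit sphere of $\mathbb R^n$, and let $V$ be spanned by its coordinates. If $\mathbf C$ is $\kappa$-valid, then every unit vector $x$ satisfies

$$1\le(1+2\kappa)\max_{c\in\mathbf C}|\langle x,\Gamma(c)\rangle|.$$

Hence the caps $\{x\mid\pm\langle x,\Gamma(c)\rangle\ge\tau\}$, $c\in\mathbf C$, with $\tau=1/(1+2\kappa)$, cover the sphere. Each has normalized measure at most $e^{-n\tau^2/2}$ (see [Bal.1, Lemma 2.2]). ■

For $\kappa<1$ we construct a space which can hide a peak in the longest interval of a grid, unless that interval is doubly exponentially short. The number of scales to be covered is exponential in the dimension, so each basis function must serve many scales. For a finite set $\Lambda\subset\mathbb R$, let

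$$Z_\Lambda(y)\triangleq\sum_{\mu\in\Lambda}e^{-\mu/4}\exp(ie^\mu y).$$

**Lemma 3.1:** Suppose that distinct points of $\Lambda$ differ by at least $q\ge3$. For any $\lambda\in\Lambda$ and $y_0\in\mathbf Y$, the real span of $\operatorname{Re}Z_\Lambda$ and $\operatorname{Im}Z_\Lambda$ contains a function $\cos(e^\lambda(y-y_0))+R(y)$ such that

$$|R(y)-R(y')|\le4e^{-q/4}\big(1+(e^\lambda|y-y'|)^{1/2}\big). \tag{3.1}$$

**Proof:** Take $e^{\lambda/4}\operatorname{Re}[\exp(-ie^\lambda y_0)Z_\Lambda(y)]$. A term with $\mu>\lambda$ changes by at most $2e^{-(\mu-\lambda)/4}$ between $y$ and $y'$. A term with $\mu<\lambda$ changes by at most

$$e^{(\lambda-\mu)/4}\min\{2,e^\mu|y-y'|\}\le2e^{-(\lambda-\mu)/4}(e^\lambda|y-y'|)^{1/2}.$$

Since $\sum_{b\ge1}e^{-qb/4}\le2e^{-q/4}$, (3.1) follows. ■

**Theorem 3.2:** Let $0<\kappa<1$. There is a number $n_1(\kappa)$ such that, for every integer $L\ge1$, there is a space $V$ of finite sums of sinusoids, of dimension at most $n_1(\kappa)+128L$, for which every $\kappa$-valid grid has more than $\exp((6/5)^L)$ points. Consequently, $S(n,\kappa)\ge\exp(e^{n/800})$ for all $n\ge n_0(\kappa)$.

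**Proof:** (a) *The constants.* Let $\delta=(1-\kappa)/24$. Choose $u\ge5$ so large that the numbers $u_l\triangleq u(6/5)^l$ satisfy $\sum_{l\ge1}e^{-u_l}\le\delta$. Put $P_0=e^{10u}$. Choose an integer $K$ so large that

$$\Phi(s)\triangleq\Big(\frac{1+\cos(s/P_0)}2\Big)^K=\sum_{k=0}^K\alpha_k\cos(ks/P_0)$$

is at most $\delta$ for $1/2\le|s|\le P_0$. Note that $0\le\Phi\le1=\Phi(0)$, that $\alpha_k\ge0$, and that $\sum_k\alpha_k=1$. Finally, choose an integer $q\ge3$ with $4e^{-q/4}K^{1/2}\le\delta P_0^{-1/2}$. These choices depend only on $\kappa$.

(b) *The space.* Put $T=\lfloor10u_L\rfloor$. Let $V$ be spanned by the real and imaginary parts of $Z_\Lambda$, where $\Lambda$ runs through the sets

$$\{j+\log(k/P_0)\mid j\in\{0,\dots,T\},\ j\equiv r\ (\mathrm{mod}\ q)\},\qquad1\le k\le K,\ \ 0\le r<q, \tag{3.2a}$$

$$\{bu_l\mid b\in\mathbb Z,\ |bu_l|\le11u_L,\ b\equiv r\ (\mathrm{mod}\ 64)\},\qquad1\le l\le L,\ \ 0\le r<64. \tag{3.2b}$$

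Then $\dim V\le2Kq+128L$.

Let $\mathbf C$ be a grid whose longest interval has length $H\ge e^{-T}$ and midpoint $y_0$. We will show that $\mathbf C$ is not $\kappa$-valid. Choose $j\in\{0,\dots,T\}$ with $e^{-j}\le H<e^{1-j}$, and use the variable $s=e^j(y-y_0)$. Every grid point has $|s|\ge1/2$, and neighboring grid points differ by less than $3$.

(c) *A function which suppresses the periodic copies of the peak of $\Phi$.* For $1\le l\le L$, let $\lambda_l$ be the multiple of $u_l$ in $(j-11u_l,\,j-10u_l]$, and put $P_l=e^{j-\lambda_l}$. Then

$$e^{10u_l}\le P_l<e^{11u_l},\qquad P_{l-1}<P_l\le P_{l-1}^{1.32}.$$

Moreover, $|s|\le e^j\le P_L$ throughout $\mathbf Y$. Define

$$F(s)\triangleq\sum_{l=1}^LP_l^{0.9}\big(1-\cos(s/P_l)\big).$$

Clearly $F\ge0=F(0)$, and $|F'|\le\sum_lP_l^{-0.1}\le\delta$. If $P_{l-1}\le|s|\le P_l$, then the $l$-th term alone gives

$$F(s)\ge\tfrac15s^2P_l^{-1.1}\ge\tfrac15|s|^{0.548}.$$

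Since $P_0^{0.048}\ge e^{2.4}>10$, we conclude that

$$F(s)\ge2|s|^{1/2}\quad\text{for }P_0\le|s|\le P_L. \tag{3.3}$$

(d) *Approximation of $\Phi-F$ in $V$.* Each nonconstant cosine in $\Phi$ has the form $\cos(e^\lambda(y-y_0))$, with $\lambda$ in one of the sets (3.2a). Each cosine in $F$ has this form with $\lambda=\lambda_l$ in one of the sets (3.2b), whose points are $64u_l$ apart. Apply Lemma 3.1 to every term. We obtain a function

$$f=\Phi-F+R\in V+\mathbb R,\qquad R(0)=0.$$

The terms of $\Phi$ contribute at most $\delta P_0^{-1/2}(1+|s-s'|^{1/2})$ to $|R(s)-R(s')|$. For the $l$-th term of $F$, the coefficient of $1+|s-s'|^{1/2}$ is at most

$$4P_l^{0.9}e^{-16u_l}\le4e^{-6u_l}\le4e^{-u_l}P_0^{-1/2}.$$

Therefore

$$|R(s)-R(s')|\le5\delta P_0^{-1/2}\big(1+|s-s'|^{1/2}\big). \tag{3.4}$$

In particular, $|R(s)-R(s')|\le10\delta$ when $|s-s'|\le P_0$, and $|R(s)|\le|s|^{1/2}$ when $|s|\ge P_0$.

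(e) *Failure of the test.* We have $f=1$ at $s=0$. At a grid point with $|s|\le P_0$, we have $f\le\delta+10\delta$. At any other grid point, (3.3) gives $f\le1-|s|^{1/2}\le0$. Between neighboring grid points, $\Phi$, $F$ and $R$ change by at most $1$, $3\delta$ and $10\delta$, respectively. Hence

$$\max_{\mathbf Y}f-\max_{\mathbf C}f\ge1-11\delta>\kappa(1+13\delta)\ge\kappa D_{\mathbf C}(f),$$

so $\mathbf C$ is not $\kappa$-valid.

It follows that a valid grid has $H<e^{-T}$, and hence more than $e^T\ge\exp((6/5)^L)$ points. For the last assertion, take $L=\lfloor(n-2Kq)/128\rfloor$ and note that $\log(6/5)/128>1/800$. ■

Particular spaces can be far cheaper. For polynomials of degree $n$, the grid $(1-\cos kh)/2$, $k=0,\dots,3n$, with $h=\pi/(3n)$, is $\frac12$-valid. To see this, let $g(\theta)=f((1-\cos\theta)/2)$ and $A=\max|g'|$. Bernstein's inequality gives $|g''|\le nA$. Hence $D_{\mathbf C}(f)\ge Ah(1-\pi/6)$, while $\max_{\mathbf Y}f-\max_{\mathbf C}f\le nAh^2/8=Ah\pi/24$.

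## 4. CONCLUSION

When the constraints of a satisficing problem lie in a fixed finite-dimensional space of continuous functions on an interval, a stopping test based on an estimated Lipschitz constant can be made rigorous by the choice of grid alone. The worst case size of the grid is exponential in the dimension for safety factors above two, and doubly exponential for safety factors below two.

At the factor two itself, Theorems 2.2 and 3.1 apply, but we have not determined which of the two growth rates is correct. Also, our grids are obtained from a topological existence argument, and we have not given an efficient method for computing them.
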